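# Battery Saturation in Over-the-Air Federated Learning: A Fourth-Root Law for Static Channels and Steady Energy Harvesting

Claude

*Autonomous unpublished manuscript*

***Abstract*—Energy harvesting devices in over-the-air federated learning (FL) can benefit from batteries even when channels and energy arrivals are constant, because a multi-antenna receiver may need to alternate between beams. This paper determines how much storage that requires. We consider $K$ devices, $M$ receive antennas, static known channels, linear analog transmission without a peak power limit, and a smooth strongly convex loss. We first express the exact asymptotic minimax training error through a battery-dependent aggregation gain. For steady arrivals, the smallest battery that attains the infinite-battery gain on every channel holds $\Theta(\min\{r,\sqrt{r\log(eK/r^2)}\})$ rounds of harvest, where $r=\min\{M,\lfloor\sqrt K\rfloor\}$. This is $\Theta(K^{1/4})$ when $M\ge\sqrt K$. We also give upper and lower bounds on the loss below this threshold, and show that a one-round battery increases the asymptotic error by at most the sharp factor $4/\pi$. For i.i.d. arrivals with a bounded third moment, an online rule with capacity $B$ loses a fraction $O(B^{-2})$ of the gain, uniformly in $K$ and $M$.**

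***Index Terms*—Federated learning, over-the-air computation, energy harvesting, battery capacity, discrepancy.**

## I. Introduction

Over-the-air computation (AirComp) lets the devices of an FL system upload their gradients simultaneously to a base station (BS). With multiple receive antennas, one beam must then serve all devices. The authors in [1] design this beam jointly with device selection, and the authors in [2] optimize it over many rounds under peak and average power constraints.

Energy harvesting (EH) replaces the average power constraint by battery dynamics. EH-enabled over-the-air FL is studied in [3], which leaves the effect of battery capacity to future work, and in [4], which uses unit batteries. An *et al.* [5] combine finite batteries with a multi-antenna BS and develop a Lyapunov-based design. In their simulations, the accuracy of that design stops improving beyond a certain capacity [5, Fig. 8]. None of these studies characterizes the best error achievable with a given battery.

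Several tools for spreading a transmission over time are known. Multi-slot AirComp needs alignment only after summation over the slots [6]. The covariance given by the multicast semidefinite program [7] can be realized by time sharing its eigenbeams [8] or by drawing random beams [9].

### A. Motivation and Contributions

The plateau in [5] suggests a question: *can a finite battery be exactly as good as an infinite one, and how large must it be as the network grows?* We study static channels and, for the most part, steady arrivals. This isolates the storage needed for beamforming from that needed against fading or intermittent supply.

Combining [8] with rank reduction [10] shows that a capacity of $O(\min\{M,\sqrt K\})$ rounds suffices. We are not aware of a better published bound or of any converse. The contributions are as follows.

- We derive the exact leading constant of the minimax training error, allowing arbitrary processing at the BS.
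- For steady arrivals, we determine the worst-case saturation capacity up to absolute constants for all $K$ and $M$. For large arrays it is $\Theta(K^{1/4})$. We also bound the loss at smaller capacities from both sides.
- We give a constant-power design for steady arrivals and an online design for random arrivals, with guarantees independent of $K$.

The threshold construction uses a partial coloring lemma from Jain's sharp Johnson–Lindenstrauss theorem [11]. That theorem produces one low-rank approximation of a matrix. We need an exact, ordered decomposition in which every partial sum is accurate. Ordering by recursive halving is a standard device in discrepancy theory (see, e.g., [12]). Our converse is related to the lower bound for linear embeddings in [13].

### B. Organization and Notation

Section II gives the model, and Section III reduces the training error to an aggregation gain. Section IV establishes the saturation law. Section V treats minimal storage and random arrivals, and Section VI concludes.

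Logarithms are natural and $[x]^+=\max\{x,0\}$. The symbols $c$ and $C$ denote positive absolute constants that may change between occurrences.

## II. System Model

### A. FL Model

There are $K$ single-antenna devices with local losses $F_k$ and one $M$-antenna BS. The goal is to find the minimizer $w^\star$ of $F=\frac1K\sum_kF_k$ over $\mathcal W=\{w\in\mathbb R^d:\|w\|\le R\}$. In round $t$, the BS broadcasts a model $w^t\in\mathcal W$ without error.

### B. Over-the-Air Gradient Aggregation

Device $k$ has a known static channel $h_k\in\mathbb C^M\setminus\{0\}$, and its mean harvest supports transmit power $\lambda_k$. It sends $\sqrt{\lambda_k}\,b_k^t\nabla F_k(w^t)/\zeta_k$ over $d$ channel uses, where $b_k^t\in\mathbb C$ and $\zeta_k$ is a fixed normalizer. With $u_k=\sqrt{\lambda_k}h_k/\zeta_k$, the BS receives

$$y_j^t=\sum_{k=1}^K u_kb_k^t[\nabla F_k(w^t)]_j+n_j^t,\qquad j=1,\dots,d,\tag{1}$$

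where the $n_j^t\sim\mathcal{CN}(0,\sigma^2I)$ are independent.

### C. Energy Update Model

Each device measures energy in units of its mean harvest per round, and is charged $P_k^t=|b_k^t|^2$ in round $t$. Its battery has capacity $B\ge1$ and obeys

$$E_k^1=0,\qquad P_k^t\le E_k^t,\qquad E_k^{t+1}=\min\{E_k^t-P_k^t+A_k^t,\,B\}.\tag{2}$$

The nonnegative arrival vectors $(A_k^t)_k$ are i.i.d. over $t$ and independent of the noise, with $\mathbb EA_k^t=1$. Arrivals are *steady* if $A_k^t\equiv1$. Unlike [5], this model fixes the channels and normalizers, and omits computation energy and peak limits.

A *scheme* chooses $w^t$ and $\{b_k^t\}$ from earlier received signals, earlier arrivals, and independent randomness. After $T$ rounds, it outputs any estimate $\hat w$ based on this information.

## III. Convergence Analysis and Problem Formulation

### A. Convergence Analysis

**Assumption 1** (Curvature). *Each $F_k$ is twice continuously differentiable, and $\mu I\preceq\nabla^2F\preceq LI$ on $\mathcal W$, where $\mu>0$.*

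**Assumption 2** (Bounded Gradient). *On $\mathcal W$, $\|\nabla F_k\|\le\zeta_k\sqrt d$, where $\zeta_k\sqrt d>\mu R$.*

Let $\mathcal R_T(B)$ be the infimum over schemes of the supremum of $\mathbb E\|\hat w-w^\star\|^2$ over such losses.

A *policy* chooses beams $m^t\in\mathbb C^M$ and powers satisfying (2), using earlier arrivals and randomness independent of the arrivals. Define

$$g_T=\sup\Big\{\min_k\mathbb E\sum_{t=1}^T|(m^t)^{\mathsf H}u_k|\sqrt{P_k^t}\ :\ \mathbb E\sum_{t=1}^T\|m^t\|^2\le1\Big\},\tag{3}$$

where the supremum is over policies, and

$$G_\infty=\max_{X\succeq0,\ \operatorname{tr}X=1}\ \min_k\ u_k^{\mathsf H}Xu_k.\tag{4}$$

**Proposition 1.** *The aggregation gain $G(B)=\lim_{T\to\infty}g_T^2/T$ exists, and $0<G(B)\le G_\infty$, also for $B=\infty$. Under Assumptions 1 and 2,*

$$\lim_{T\to\infty}T\,\mathcal R_T(B)=\frac{d\sigma^2}{2\mu^2K^2G(B)}.\tag{5}$$

*Proof.* See Appendix A. □

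**Remark 1.** *Only the accumulated weight of each device enters (3). A beam may therefore serve a device poorly, provided other beams compensate. Summing per-round mean-squared errors, as in [2] and [5], does not capture this compensation.*

### B. Problem Formulation

For steady arrivals, define the worst-case loss and the saturation capacity by

$$\delta(K,M,B)=\sup_{u_1,\dots,u_K\ne0}\Big(1-\frac{G(B)}{G_\infty}\Big),\qquad B_{\rm sat}(K,M)=\inf\{B\ge1:\delta(K,M,B)=0\}.$$

We characterize both in terms of

$$r=\min\{M,\lfloor\sqrt K\rfloor\},\qquad\Lambda=\log(eK/r^2),\qquad B_0=\min\{r,\sqrt{r\Lambda}\}.$$

## IV. Proposed Balanced Beam Scheduling

### A. Problem Transformation

Up to scaling, (4) minimizes $\operatorname{tr}X$ under $K$ linear inequalities. Such a complex semidefinite program has a solution with $(\operatorname{rank}X)^2\le K$ [10]. We fix an optimizer $X$ of (4) with rank at most $r$, and call

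$$x_k^t=\frac{|(m^t)^{\mathsf H}u_k|^2}{u_k^{\mathsf H}Xu_k}$$

the *demand* of device $k$. By (3), any policy in which the time average of $\mathbb E\|m^t\|^2$ tends to one gives

$$G(B)\ge G_\infty\min_k\Big(\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\sqrt{x_k^tP_k^t}\Big)^2.\tag{6}$$

Under steady arrivals, a power sequence can be run after $\lceil B\rceil$ idle rounds whenever

$$\Big|\sum_{t\le j}P_k^t-j\Big|\le b:=\frac{B-1}2\qquad\text{for all }j,k.\tag{7}$$

Indeed, by induction the level after $j$ active rounds is at least $1+b+j-\sum_{t\le j}P_k^t$, a number between $P_k^{j+1}$ and $B$.

We thus seek beams that realize $X$ while keeping all cumulative demands close to the cumulative harvest.

**Proposition 2.** *There are $n\le Cr$ beams such that $\sum_{t=1}^nm^t(m^t)^{\mathsf H}=nX$ and*

$$\Big|\sum_{t\le j}x_k^t-j\Big|\le CB_0\qquad\text{for all }j\le n\text{ and all }k.$$

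*Proof.* See Appendix B. □

### B. Theoretical Performance Analysis

The main result shows that this schedule has the optimal order of worst-case storage.

**Proposition 3.** *For steady arrivals and all $K,M\ge1$, the following hold.*

a) *If $B\ge CB_0$, then $\delta(K,M,B)=0$.*

b) *For every $B\ge1$, $\delta(K,M,B)\le CB^{-2}e^{-cB^2/r}$.*

c) *If $1\le B\le cB_0$, then $\delta(K,M,B)\ge cB^{-2}e^{-CB^2/r}$.*

*Consequently,*

$$B_{\rm sat}(K,M)=\Theta\Big(\min\big\{r,\sqrt{r\log(eK/r^2)}\big\}\Big).\tag{8}$$

*Proof.* See Appendix C. □

**Remark 2.** *Equation (8) has three regimes.*

| Number of antennas | $B_{\rm sat}(K,M)$ |
|---|---|
| $M\le\log K$ | $\Theta(M)$ |
| $\log K\le M\le\sqrt K$ | $\Theta\big(\sqrt{M\log(eK/M^2)}\big)$ |
| $M\ge\sqrt K$ | $\Theta(K^{1/4})$ |

*A capacity of $CK^{1/4}$ thus suffices for every array and every static channel. The converse covers all policies, including randomized and aperiodic ones.*

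## V. Minimal Storage and Online Design

### A. Constant-Power Transmission

With steady arrivals and $B=1$, a device can never spend more than one round of harvest at once. Let

$$\kappa_M=\frac{\pi M}{4}\Big(\frac{\Gamma(M)}{\Gamma(M+1/2)}\Big)^2.$$

Then $\kappa_2=8/9$, $\kappa_M>\pi/4$ for all $M$, and $\kappa_M\to\pi/4$.

**Proposition 4.** *For steady arrivals, $\sup_K\delta(K,M,1)=1-\kappa_M$.*

*Proof.* See Appendix D. □

**Remark 3.** *By (5), further storage reduces the asymptotic error by at most the factor $4/\pi$ in this setting, and no smaller universal factor is valid. This is the constant of the complex little Grothendieck inequality [14], whose averaging argument we use.*

### B. Online Power Control for Random Arrivals

Suppose $\mathbb E(A_k^t)^3\le\nu$ for all $k$, and let $a=C_0\nu$ for a large absolute constant $C_0$. As in [9], the BS draws independent beams $m^t\sim\mathcal{CN}(0,X)$. Each device uses only its own demand and battery level:

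$$P_k^t=\min\Big\{\Big(1+\frac a{B-E_k^t+2a}-\frac a{E_k^t+2a}\Big)x_k^t,\ E_k^t\Big\}.\tag{9}$$

**Proposition 5.** *Rule (9) gives $G(B)\ge(1-C\nu^2/B^2)G_\infty$ for all $K$, $M$, and static channels.*

*Proof.* See Appendix E. □

**Remark 4.** *Boundary repulsion and its inverse-square cost are known in scalar tracking [15]. Here the cost does not grow with the number of devices to be aligned. By Proposition 3(c), the order $B^{-2}$ cannot be improved uniformly in $K$ and $M$, even for steady arrivals.*

## VI. Conclusions

For static channels and steady harvesting, we determined the order of the battery capacity at which linear analog over-the-air FL attains its infinite-battery asymptotic error on every channel. It grows as $K^{1/4}$ for large arrays, although a one-round battery already retains a fraction $\pi/4$ of the gain. Time-varying channels, peak power limits, and sharp finite-horizon behavior are not covered.

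## Appendix

### A. Proof of Proposition 1

*1) Existence.* We have $\mathbb E\sum_tP_k^t\le T$. Cauchy–Schwarz and (4), applied to $\mathbb E\sum_tm^t(m^t)^{\mathsf H}$, give $g_T^2\le TG_\infty$.

Two policies can be concatenated, with the second acting as if the batteries started empty. Scaling their beams in proportion to $g_T$ and $g_{T'}$ gives $g_{T+T'}^2\ge g_T^2+g_{T'}^2$. By Fekete's lemma, $G(B)$ exists and equals $\sup_Tg_T^2/T$. It is positive because $g_2>0$.

*2) Achievability.* Fix $n\ge2$ and $0<g<g_n$, and take an $n$-round policy whose value in (3) exceeds $g$. An epoch consists of $N=\lceil T^{1/4}\rceil$ independent repetitions of this policy with the model frozen. There are $J=\lfloor T/(nN)\rfloor$ epochs.

Device $k$ chooses its phases so that $(m^t)^{\mathsf H}u_kb_k^t\ge0$. It stops when these coefficients sum to exactly $Ng$, reducing its last amplitude if necessary. By the Chernoff bound for the lower tail of nonnegative variables, some device misses this quota with probability at most $Ke^{-c'N}$, where $c'>0$ does not depend on $T$.

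When all quotas are met, the numbers $\operatorname{Re}\sum_t(m^t)^{\mathsf H}y_j^t/(KNg)$ form the vector $\nabla F(w)+\xi$. The noise vectors $\xi$ are centered and independent across epochs, with

$$\mathbb E\|\xi\|^2\le s^2:=\frac{d\sigma^2}{2K^2g^2N}.$$

In epoch $i$, take a projected gradient step of size $\gamma_i=1/(\mu(i+i_0))$, where $i_0=\lceil L/\mu\rceil$. Consider the ideal iteration that always receives $\nabla F(w)+\xi$. The map $w\mapsto w-\gamma_i\nabla F(w)$ is $(1-\gamma_i\mu)$-Lipschitz, and its projection fixes $w^\star$. Hence the mean-squared errors $e_i$ satisfy

$$(i+i_0)^2e_i\le(i+i_0-1)^2e_{i-1}+s^2/\mu^2,$$

so $e_J\le s^2/(\mu^2J)+O(J^{-2})$. Missed quotas add at most $4R^2JKe^{-c'N}$. Both remainders are $o(1/T)$, and therefore

$$\limsup_TT\,\mathcal R_T(B)\le\frac{d\sigma^2n}{2\mu^2K^2g^2}.$$

Now let $g^2/n\to G(B)$.

*3) Converse.* Take $F_k(w)=\frac\mu2\|w\|^2-\theta_k^{\mathsf T}w$. Draw the entries $\theta_{k,j}$ independently from a smooth density with finite Fisher information $\iota$. Choose its support close enough to zero that Assumption 2 holds and $w_j^\star=\sum_k\theta_{k,j}/(K\mu)$.

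Fix a scheme and a coordinate $j$, and let $H^t=[u_1b_1^t,\dots,u_Kb_K^t]$. The score for $(\theta_{k,j})_k$ is the martingale sum $-\frac2{\sigma^2}\sum_t\operatorname{Re}((H^t)^{\mathsf H}n_j^t)$. Its covariance is

$$S=\frac2{\sigma^2}\mathbb E\sum_t\operatorname{Re}\big((H^t)^{\mathsf H}H^t\big).$$

By the van Trees inequality [16], every estimate of $\sum_k\theta_{k,j}$ has Bayes mean-squared error at least $v=\mathbf 1^{\mathsf T}(S+\iota I)^{-1}\mathbf 1$.

Let $\alpha=(S+\iota I)^{-1}\mathbf 1$, so that $v=\alpha^{\mathsf T}S\alpha+\iota\|\alpha\|^2$. The beams $m^t=2H^t\alpha/\sigma^2$ and the scheme's powers form a policy, for which $\mathbb E\sum_t\|m^t\|^2\le2v/\sigma^2$ and

$$\mathbb E\sum_t|(m^t)^{\mathsf H}u_k|\sqrt{P_k^t}\ge(S\alpha)_k=1-\iota\alpha_k\ge1-\sqrt{\iota v}.$$

Thus $1-\sqrt{\iota v}\le g_T\sqrt{2v}/\sigma$, which gives $v\ge(\sqrt{2TG(B)}/\sigma+\sqrt\iota)^{-2}$. Summing over $j$ and dividing by $K^2\mu^2$ proves (5). □

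### B. Proof of Proposition 2

**Lemma 1** (Jain [11, Proposition 3.1]). *For unit vectors $v_1,\dots,v_N\in\mathbb R^n$, there is a real symmetric $Q$ with $-I\preceq Q\preceq I$, with at least $n/4$ eigenvalues in $\{-1,1\}$, and with $|v_i^{\mathsf T}Qv_i|\le C\sqrt{\log(3+N/n^2)/n}$ for all $i$.*

We use it to halve a covariance exactly, letting the ranges of the two halves overlap slightly. Put $\phi(s)=\sqrt{\log(3+K/s^2)/s}$.

**Lemma 2.** *Let $Y\succeq0$ have rank $n\le K$, and let $s>0$. With $\eta=C\phi(s)$, there is a decomposition $Y=Y_0+Y_1$ into positive semidefinite matrices such that, for $i=0,1$ and all $k$,*

$$\big|u_k^{\mathsf H}Y_iu_k-\tfrac12u_k^{\mathsf H}Yu_k\big|\le\eta\,u_k^{\mathsf H}Yu_k,\qquad\operatorname{rank}Y_i\le(\tfrac12+\eta)n+2s.$$

*Proof.* Write $Y=VV^{\mathsf H}$, where $V$ has $n$ columns. The *test vectors* are the normalized nonzero vectors $V^{\mathsf H}u_k$ and the standard basis of $\mathbb C^n$. There are at most $2K$ of them.

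Start from $Z=I/2$, and let $f$ count the eigenvalues of $Z$ in $(0,1)$. While $f>2s$, perform the following step.

1. Replace $Z$ by $I-Z$ if necessary, so that $n'\ge f/2$ eigenvalues lie in $(0,1/2]$. This preserves $|v^{\mathsf H}Zv-1/2|$ for every unit vector $v$.
2. Collect these eigenvalues in a diagonal matrix $D$ and their orthonormal eigenvectors in $U$.
3. Apply Lemma 1 to the normalized nonzero real and imaginary parts of $D^{1/2}U^{\mathsf H}v$, over all test vectors $v$. Choose the sign of $Q$ so that $-1$ has multiplicity at least $n'/8$.
4. Add $UD^{1/2}QD^{1/2}U^{\mathsf H}$ to $Z$.

The block $D$ becomes $D^{1/2}(I+Q)D^{1/2}$. It lies between $0$ and $2D\preceq I$, and its kernel has dimension at least $n'/8$. Hence $0\preceq Z\preceq I$ persists, and $f$ is multiplied by at most $15/16$.

Since $Q$ is real symmetric, its form on a complex vector is the sum of its forms on the real and imaginary parts. So each $v^{\mathsf H}Zv$ changes by at most $C\phi(f/2)$. Read backwards, the values of $f/2$ exceed $s,(16/15)s,(16/15)^2s,\dots$. As $\phi(zs)\le\phi(s)/\sqrt z$ for $z\ge1$, the final matrix satisfies $|v^{\mathsf H}Zv-1/2|\le\eta$ on all test vectors.

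The standard basis vectors show that $Z$ and $I-Z$ have trace at most $(1/2+\eta)n$. Each rank exceeds the corresponding trace by at most $f\le2s$. Take $Y_0=VZV^{\mathsf H}$ and $Y_1=V(I-Z)V^{\mathsf H}$. □

We now construct the beams. If $\Lambda\ge r$, write $rX$ as a sum of $r$ terms $m^t(m^t)^{\mathsf H}$. All cumulative demands lie in $[0,r]$, which suffices.

Otherwise, let $J\ge0$ be the largest integer with $2^J\le\sqrt{r/\Lambda}$. Split $X$ along a binary tree of depth $J$, applying Lemma 2 at depth $i$ with $s_i=r2^{-3i/2}$. Then $\eta_i\le C\sqrt{(1+i)\Lambda/r}\;2^{3i/4}$, so

$$\sum_{i<J}2^{-i}\eta_i\le C\sqrt{\Lambda/r},\qquad\sum_{i<J}\eta_i\le C2^J\sqrt{\Lambda/r}\le C.\tag{10}$$

Every node $Y$ at depth $i$ therefore satisfies

$$\frac{u_k^{\mathsf H}Yu_k}{u_k^{\mathsf H}Xu_k}\le2^{-i}\prod_{i'<i}(1+2\eta_{i'})\le C2^{-i}.\tag{11}$$

The largest rank $\rho_i$ at depth $i$ obeys

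$$2^{i+1}\rho_{i+1}\le(1+2\eta_i)2^i\rho_i+4r2^{-i/2}.$$

By (10), $n:=2^J\rho_J\le Cr$. For each leaf $Y$, write $nY$ as a sum of $\rho_J$ terms $m^t(m^t)^{\mathsf H}$, allowing zero beams. List the leaves from left to right. The terms sum to $nX$.

Let $e(j)=\sum_{t\le j}x_k^t-j$, so $e(0)=e(n)=0$. Each node occupies an interval of rounds. At the midpoint of a depth-$i$ interval with $i<J$, Lemma 2 and (11) show that $e$ differs from the mean of its two endpoint values by at most $Cn2^{-i}\eta_i$. Induction and (10) give $|e|\le C\sqrt{r\Lambda}$ at all leaf endpoints. Within a leaf, (11) shows that $e$ varies by at most $Cn2^{-J}\le C\sqrt{r\Lambda}$. □

### C. Proof of Proposition 3

*1) Part (a).* Repeat the beams of Proposition 2 periodically and set $P_k^t=x_k^t$. Each device's demands sum to $n$ over a period, so (7) holds for $B\ge CB_0$. Then (6) gives $G(B)=G_\infty$.

*2) Part (b).* The claim is trivial for $B<2$, so assume $B\ge2$. Then $b\ge B/4$.

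Let $n\in[r,2r)$ be a power of two, and write $X=VV^{\mathsf H}$ with $n$ columns. In each period, use $m^t=\sqrt nVz^t$, where $z^1,\dots,z^n$ is a Haar-distributed orthonormal basis. Fix a device and drop its index. The vector $(x^t/n)_t$ is uniform on the simplex.

For a dyadic interval $\mathcal I$, put $x_{\mathcal I}=\sum_{t\in\mathcal I}x^t$ and consider the powers $P^t=|\mathcal I|x^t/x_{\mathcal I}$. Call $\mathcal I$ *bad* if some prefix sum of $P^t-1$ within it exceeds $b$ in absolute value.

For $|\mathcal I|=\ell\ge2$, the proper prefix sums of $P^t/\ell$ are distributed as the order statistics of $\ell-1$ uniform variables. Their distances from $j/\ell$ are bounded by the Kolmogorov statistic. That statistic exceeds $z$ with probability at most $2e^{-2(\ell-1)z^2}$ [17], so

$$\Pr(\mathcal I\text{ is bad})\le2e^{-b^2/\ell}.\tag{12}$$

Starting from the whole period, the device bisects bad intervals until none remains. Singletons are never bad. It uses the above powers on each final interval, so (7) holds. Summing over the final intervals,

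$$n-\sum_t\sqrt{x^tP^t}=\frac12\sum_{\mathcal I}\big(\sqrt{x_{\mathcal I}}-\sqrt{|\mathcal I|}\big)^2\le\sum_{\mathcal I}\frac{(x_{\mathcal I}-|\mathcal I|)^2}{|\mathcal I|}.\tag{13}$$

The whole period contributes zero, and every other final interval has a bad parent. By beta–gamma independence, $x_{\mathcal I}$ is distributed as a conditional expectation of a Gamma$(|\mathcal I|,1)$ variable. Jensen's inequality then gives $\mathbb E(x_{\mathcal I}-|\mathcal I|)^4\le9|\mathcal I|^2$.

By Cauchy–Schwarz and (12), the expectation of (13), divided by $n$, is at most

$$C\sum_{\ell=2,4,8,\dots,n}\ell^{-1}e^{-b^2/(2\ell)}\le Cb^{-2}e^{-b^2/(4n)}.$$

Part (b) follows from (6).

*3) Part (c).* Let $C_1\ge4$ be an absolute constant fixed below, and assume $1\le B\le B_0/(8C_1)$. Set

$$\ell=\min\{\lceil4B^2\rceil,\lfloor r/C_1\rfloor\},\qquad\beta=2B/\ell.$$

Since $r\ge8C_1B$, we have

$$\beta\le\tfrac12,\qquad\ell\le5B^2,\qquad B^2/\ell\le\tfrac14+2C_1B^2/r.\tag{14}$$

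We construct channels in $\mathbb C^{2\ell}\subseteq\mathbb C^M$ for which any $\ell$ beams load some devices well above the average.

*Step 1: One random channel.* Let $u$ be uniform on the unit sphere of $\mathbb C^{2\ell}$, and let $Y\succeq0$ have rank at most $\ell$. Let $\Pi$ project onto an $\ell$-dimensional space containing the range of $Y$. Then $u^{\mathsf H}Yu=\|\Pi u\|^2\,\hat u^{\mathsf H}Y\hat u$, where $\hat u=\Pi u/\|\Pi u\|$ is independent of $\|\Pi u\|$.

The second factor is a linear function of a uniform point of a simplex, with mean $\operatorname{tr}Y/\ell$. It is at least its mean with probability at least $1/e$, because a half-space containing the centroid of a convex body contains that fraction of its volume [18].

The variable $2\|\Pi u\|^2-1$ has density proportional to $(1-z^2)^{\ell-1}$ on $[-1,1]$. This density is at least $c\sqrt\ell\,e^{-2\ell z^2}$ on $[0,3/4]$. Integrating over $[\beta,\beta+1/(4\sqrt\ell)]$ gives

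$$\Pr\Big(u^{\mathsf H}Yu\ge(1+\beta)\frac{\operatorname{tr}Y}{2\ell}\Big)\ge p:=c\,e^{-16B^2/\ell}.\tag{15}$$

By (14) and $B^2\le r\Lambda/(64C_1^2)$,

$$p\ge c\,e^{-32C_1B^2/r}\ge c\,e^{-\Lambda/2}\ge c\,r/\sqrt K,\tag{16}$$

where the constants $c$ do not depend on $C_1$.

*Step 2: The network.* Draw $N=K-2\ell\ge K/2$ independent copies $u_1,\dots,u_N$. The events in (15) are half-spaces in the variable $uu^{\mathsf H}$, so their class has VC dimension at most $4\ell^2+1$.

For a class of VC dimension $D$, the expected maximal difference between empirical and true probabilities is at most $C\sqrt{D/N}$ [19, Theorem 8.3.23]. Here this is at most $Cr/(C_1\sqrt K)$. Also, $\Sigma=\frac1N\sum_{k\le N}u_ku_k^{\mathsf H}$ satisfies $\mathbb E\|\Sigma-I/(2\ell)\|_F^2\le1/N\le2/(C_1\ell)^2$.

For large $C_1$, Markov's inequality and (16) thus give a realization with two properties. First, $\Sigma\preceq I/\ell$. Second, for every $Y$ as in Step 1, at least $pN/2$ of the vectors satisfy the inequality in (15).

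Give these devices weights $\omega_k=1/(2N)$. For the remaining $2\ell$ devices, take an orthonormal eigenbasis of $I/(2\ell)-\Sigma/2\succeq0$, with the eigenvalues as weights. Then

$$\sum_k\omega_ku_ku_k^{\mathsf H}=\frac I{2\ell},\qquad\sum_k\omega_k=1.\tag{17}$$

Hence $G_\infty=1/(2\ell)$, attained by $X=I/(2\ell)$.

*Step 3: An arbitrary policy.* Let $\ell$ divide $T$, and consider a policy of positive value in (3). Project its beams onto $\mathbb C^{2\ell}$ and rescale them so that $\mathbb E\sum_t\|m^t\|^2=2\ell T$. Write $z_k^t=|(m^t)^{\mathsf H}u_k|$. By (17) and $\sum_tP_k^t\le T$,

$$\min_k\mathbb E\sum_tz_k^t\sqrt{P_k^t}\le T-\frac12\mathbb E\sum_{k,t}\omega_k\Big(z_k^t-\sqrt{P_k^t}\Big)^2.\tag{18}$$

Divide time into windows of $\ell$ rounds. In one window, let $Y=\sum_tm^t(m^t)^{\mathsf H}$ and $\tau=\operatorname{tr}Y/(2\ell)$. Devices of total weight at least $p/4$ have $\sum_t(z_k^t)^2\ge(1+\beta)\tau$, whereas every device spends at most $\ell+B$. By the triangle inequality, this window contributes at least $\frac p4\psi(\tau)$ to the last sum in (18), where

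$$\psi(\tau)=\Big(\big[\sqrt{(1+\beta)\tau}-\sqrt{\ell+B}\big]^+\Big)^2.$$

The function $\psi$ is convex, and the average of $\mathbb E\tau$ over the windows is $\ell$. Moreover,

$$\psi(\ell)=\big(\sqrt{\ell+2B}-\sqrt{\ell+B}\big)^2\ge\frac{B^2}{6\ell}.$$

Jensen's inequality bounds (18) by $T(1-pB^2/(48\ell^2))$. Undoing the scaling and using (14), we obtain

$$1-\frac{G(B)}{G_\infty}\ge\frac{pB^2}{48\ell^2}\ge\frac p{1200B^2}.$$

Together with (16), this proves (c). Finally, (8) follows from (a), (c), and $B_{\rm sat}\ge1$. □

### D. Proof of Proposition 4

For $z$ uniform on the unit sphere of $\mathbb C^M$, the beta integral gives $\mathbb E|z_1|=\sqrt{\kappa_M/M}$. Use $m^t=\sqrt MX^{1/2}z^t$ with independent copies $z^t$, and set $P_k^t=1$ for $t\ge2$. Then (6) gives $G(1)\ge\kappa_MG_\infty$.

Conversely, fix $\epsilon>0$ and draw the $u_k$ uniformly from the sphere. For large $K$, the law of large numbers on a finite net gives a realization with

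$$\frac1K\sum_k|m^{\mathsf H}u_k|\le\big(\sqrt{\kappa_M/M}+\epsilon\big)\|m\|\qquad\text{for all }m.$$

Since $P_k^t\le1$, (3) gives $G(1)\le(\sqrt{\kappa_M/M}+\epsilon)^2$. The matrix $I/M$ shows that $G_\infty\ge1/M$. Now let $\epsilon\to0$. □

### E. Proof of Proposition 5

Fix a device and condition on its level $E$. Its demand $x$ is exponential with mean one. Put

$$y=E+2a,\qquad z=B-E+2a,\qquad q=\frac1z-\frac1y,\qquad\Phi=\frac1{y^2}+\frac1{z^2}.$$

Then $|aq|\le1/2$ and $P=\min\{(1+aq)x,E\}$. Since $a\ge\nu\ge1$, the expected shortfall $s$ and the expected overflow $o$ satisfy

$$s=\mathbb E[(1+aq)x-P]\le\tfrac32e^{-2E/3}\le\frac{Ca^2}{y^2},$$

$$o=\mathbb E[E-P+A-B]^+\le\min\Big\{1,\frac\nu{(B-E)^2}\Big\}\le\frac{Ca^2}{z^2}.$$

The battery increment $D$ obeys $\mathbb ED=-aq+s-o$ and $|D|\le\max\{A,3x/2\}$.

Consider the Lyapunov function $U=-\log y-\log z$. For $v>-1$, we have $v-\log(1+v)\le v^2/(2\min\{1,1+v\})$. Both $y$ and $z$ stay above one, so the increment of $U$ is at most $qD+\frac12D^2(1+|D|)\Phi$. Using $q^2=\Phi-2/(yz)$ and $y,z\ge2a$,

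$$\mathbb E\,\Delta U\le-aq^2+\frac sz+\frac oy+C\nu\Phi\le-(a-C\nu)\Phi+\frac{Ca}{yz}.$$

Furthermore, $1/(yz)=(1/y+1/z)/(y+z)\le\sqrt{2\Phi}/B$. For large $C_0$, it follows that

$$\mathbb E\,\Delta U\le-\frac a4\Phi+\frac{Ca}{B^2}.$$

As $U$ is bounded, the upper limit of the time average of $\mathbb E\Phi$ is at most $C/B^2$.

Finally, $x\ge P/(1+aq)$ implies

$$\mathbb E\sqrt{xP}\ge\sqrt{1+aq}-2s\ge1+\frac{aq}2-a^2q^2-2s\ge1-\frac12\mathbb ED-Ca^2\Phi.$$

The time average of $\mathbb ED$ tends to zero because the battery level is bounded. The lower limit in (6) is therefore at least $1-C\nu^2/B^2$, which proves the claim. □
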